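# Identification of IIR Nonlinear Systems Over Their Entire Operating Range: Minimax Rates and Input Design Under Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how accurately one record of length $N$ determines the output range of an infinite impulse response (IIR) nonlinear system, its reachable set, and its nonlinearity uniformly on that set. The system has order $n$ and Hölder smoothness $s\ge1$, and it is incrementally exponentially stable with rate $\lambda$. Input and noise lie in known intervals. The noise is iid, with density comparable to the power $a-1\ge0$ of the distance to the ends of its interval. For a uniform white input, we show that all three minimax errors are of exact order $[\sqrt{\log N}\exp(-\sqrt{2\log(1/\lambda)\log N/\kappa})]^s$ with $\kappa=a+1$. The arcsine law lowers $\kappa$ to $a+1/\min\{s,2\}$ and is rate optimal among white inputs. For $n\ge2$, no open-loop input improves on it by more than a power of $\log N$. The best feedback experiment has $\kappa=a$. Thus no experiment gives a polynomial minimax rate, but for $n\ge2$ feedback saves a power of the record length.**

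***Index Terms*—Bounded noise, input design, minimax rate, nonlinear system identification, reachable set.**

## I. Introduction

An identified model is often used to certify that a plant respects its constraints. It must then be accurate wherever the plant can go, including states that are seldom seen. For nonlinear systems of unknown structure, the available theory mostly concerns states that are seen often. Bai, Tempo and Liu [1] study the kernel estimate of an exponentially stable IIR system at points where the stationary density is positive, and recursive local linear estimates are analyzed in [18]. Uniform bounds for dependent data deteriorate with the smallest value of the density on the set considered [6]. The single trajectory bounds of [19] average the error along a trajectory. The rates in this literature are typically powers of $N$, as in static regression [15].

The method of [1] is formulated on the output range $[\underline y,\bar y]$, which a remark following Lemma II.1 of that paper describes as easy to estimate. We ask how easy it is, and which input makes it easiest.

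Two lines of work are close to this question. The first concerns rarely visited states. For a scalar increasing diffeomorphism with bounded noise, the stationary density at distance $\epsilon$ from a hyperbolic end of its support is $\exp(-(c+o(1))\log^2\epsilon)$ [9]. The next term is found in [16], where refined estimation of the end point is left aside. Asymptotics of this type go back to [4]. Slow regression rates under a degenerate design are studied in [5]. In contrast, the covering times in [2], for finitely many contractions, are polynomial. So are the minimax bounds in [10], for finite horizon reachable sets observed through independent end points.

The second line concerns the choice of experiment. Active sampling does not improve the mean square rate for static Hölder functions [3]. For linearly parameterized dynamics, random inputs can fail where active exploration succeeds [11], although they suffice for analytic features [13].

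In this paper we find the minimax rates over a Hölder class of incrementally stable systems of any order, under Assumption II.1 below. The thin tails of [9], [16] are the mechanism behind the simplest of our lower bounds. To our knowledge, the matching upper bounds, the optimality of the arcsine input, and the separation of feedback from all open-loop inputs are new. For uniform noise, $s\ge2$ and $n\ge2$, an accuracy that costs $N$ samples with feedback costs $N^{3/2+o(1)}$ with the best open-loop input and $N^{2+o(1)}$ with a uniform white input.

Section II states the assumptions and three lemmas. Section III gives the estimator, the feedback experiment and the rates. Two examples are worked out in Section IV, and open issues are collected in Section V.

## II. Preliminaries

We study the scalar system

$$y(k)=f(x(k))+v(k),\qquad k=1,\ldots,N, \tag{1}$$

where $x(k)=(y(k-1),\ldots,y(k-n),u(k-1),\ldots,u(k-n))$ and $x(1)=0$. The pair $w(k)=(u(k),v(k))$ lies in $W=[-1,1]^2$. We write $x(k+1)=F_f(x(k),w(k))$, and denote by $\Phi^f_m(x,w)$ the state reached from $x$ under $w\in W^m$.

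A generic state is $x=(y_1,\ldots,y_n,u_1,\ldots,u_n)$. Vector norms are maximum norms, $\|g\|_A=\sup_A|g|$, and $d_H$ is the Hausdorff distance. Fix $n\ge1$, $s\ge1$, $a\ge1$, $0<\lambda<1$, $L\ge1$ and $M\ge2\lambda^{1-n}$. Put $q=\lceil s\rceil-1$ and $\sigma=\min\{s,2\}$.

*Assumption II.1:*

1) The function $f:\mathbb R^{2n}\to\mathbb R$ is $L$-Lipschitz and $|f(0)|\le L$. If $s>1$, its partial derivatives of orders $1,\ldots,q$ are bounded by $L$, and those of order $q$ are Hölder with exponent $s-q$ and constant $L$.

2) For all $x,x'$, all $m$ and all $w\in W^m$,
$$\|\Phi_m^f(x,w)-\Phi_m^f(x',w)\|\le M\lambda^m\|x-x'\|. \tag{2}$$

3) The noise is iid with zero mean. Its density on $(-1,1)$ lies between two positive multiples of $(1-|v|)^{a-1}$.

Let $\mathcal F$ be the class of functions satisfying 1) and 2). Condition (2) is the forgetting condition of [1], with the gain taken proportional to the initial distance. Uniform and symmetrically truncated Gaussian noises have $a=1$.

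The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed parameters and the stated density bounds. By 3), for $|v^*|\le1$ and $0<t\le1$,

$$\mathrm{Prob}\{|v-v^*|\le t\}\ge ct^a,\qquad \mathrm{Prob}\{1-|v|\le t\}\le Ct^a. \tag{3}$$

An *experiment* chooses $u(k)\in[-1,1]$ as a measurable function of $y(1),\ldots,y(k)$ and of a random seed independent of the noise. It may depend on $N$ and on the fixed parameters. It is *open-loop* if it uses only the seed, and *white* if in addition its inputs are iid.

By (2), prefixing one symbol to $w\in W^m$ moves $\Phi_m^f(0,w)$ by at most $M(L+1)\lambda^m$. Hence all states lie in the ball $B_0$ of radius $M(L+1)/(1-\lambda)$ about the origin. Also, $\Phi^f_m(0,w_{-m+1},\ldots,w_0)$ converges as $m\to\infty$, uniformly over the histories $(w_j)_{j\le0}$.

The set $R_f$ of these limits is the *reachable set*. It is compact and connected, and $R_f=F_f(R_f\times W)$. Its first coordinate fills the *output range* $I_f=[\underline y_f,\bar y_f]$. For every $m$, each $z\in R_f$ is the end of a *path* $z_0,\ldots,z_m=z$ in $R_f$, where $z_j=F_f(z_{j-1},w_j^*)$ and $w_j^*=(u_j^*,v_j^*)\in W$.

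*Lemma II.1:* Let $f,g\in\mathcal F$ and $w\in W^m$. If $x_j=F_f(x_{j-1},w_j)+d_j$ for $j=1,\ldots,m$, then for any $z_0$,

$$\|x_m-\Phi_m^f(z_0,w)\|\le M\lambda^m\|x_0-z_0\|+M\sum_{j=1}^m\lambda^{m-j}\|d_j\|. \tag{4}$$

Moreover,

$$d_H(I_f,I_g)\le d_H(R_f,R_g)\le\frac{M}{1-\lambda}\|f-g\|_{R_f}. \tag{5}$$

*Proof:* Propagate $x_j$ and $x_j-d_j$ to time $m$ without further perturbations. By (2), the results differ by at most $M\lambda^{m-j}\|d_j\|$. Telescoping gives (4).

A path of $f$ in $R_f$ is a trajectory of $g$ with perturbations at most $\|f-g\|_{R_f}$. Apply (4) to $g$ and let $m\to\infty$. This bounds the distance between the points of $R_f$ and $R_g$ that have the same history, which gives (5). □

The next lemma is a sampling inequality of the kind used in scattered data approximation [14]. The point to check is that $R_f$ has no thin cusps.

*Lemma II.2:* Let $f,g\in\mathcal F$ and $0<\epsilon\le c$. Suppose every point of $R_f$ is within $\epsilon$ of a point where $|f-g|\le2\epsilon^s$. Then $\|f-g\|_{R_f}\le C\epsilon^s$.

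*Proof:* Fix $z\in R_f$ and write $z=\Psi(w^*)$, where $\Psi=\Phi_n^f(z_0,\cdot)$, $z_0\in R_f$ and $w^*\in W^n$. The vector $\Psi(w)$ lists the $n$ new inputs and outputs, and the noises are recovered from it by (1). Thus $\Psi$ extends to a bijection of $\mathbb R^{2n}$, and both $\Psi$ and $\Psi^{-1}$ have Lipschitz constant at most $\Lambda=(1+L)^n$.

For $0<h\le1$, let $z'=\Psi((1-h)w^*)$. Then $\|z'-z\|\le\Lambda h$. The ball $B'$ of radius $h/\Lambda$ about $z'$ lies in $\Psi(W^n)\subset R_f$. Let $B''$ be the concentric ball of radius $2\Lambda h$. By scaling and equivalence of norms, there is $C_*\ge1$, independent of $h$, such that every polynomial $P$ of degree at most $q$ satisfies

$$\|P\|_{B''}+h\,\mathrm{Lip}(P|_{B''})\le C_*\|P\|_{B'}.$$

Take $h=2C_*\epsilon$, and let $P$ be the Taylor polynomial of $f-g$ at $z'$. Then $|f-g-P|\le Ch^s$ on $B''$, which contains $z$ and the $\epsilon$-neighborhood of $B'$. The hypothesis gives

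$$\|P\|_{B'}\le2\epsilon^s+Ch^s+\epsilon\,\mathrm{Lip}(P|_{B''})\le C\epsilon^s+\tfrac12\|P\|_{B'}.$$

Hence $\|P\|_{B''}\le C\epsilon^s$, and so $|f(z)-g(z)|\le C\epsilon^s$. □

We next ask how often a given point is approached. Call $m$ consecutive steps an *episode*, with states $x_0,\ldots,x_m$ and symbols $w_j=(u_j,v_j)$. By (4), errors of size $\lambda^j$ at step $j$ add up to $O(m\lambda^m)$. By (3), for any prescribed $v_j^*\in[-1,1]$,

$$\mathrm{Prob}\{|v_j-v_j^*|\le\lambda^j,\ j=1,\ldots,m\}\ge e^{-Cm}\lambda^{am^2/2}. \tag{6}$$

This is the cost due to the noise. The additional cost due to the input depends on the design. We consider three open-loop designs.

- **Design A** is white, with a fixed density bounded above and away from zero on $[-1,1]$.
- **Design B** is white with the arcsine law: $u(k)=\cos\theta(k)$, where the $\theta(k)$ are iid uniform angles.
- **Design C** is for $n=1$. Fix a finite grid $\mathcal A_0\subset[-1,1]$ containing $\pm1$, with mesh at most $1/L$. In each episode, draw three fresh independent uniform levels in $[-1,1]$. Then draw the $m$ inputs independently and uniformly from these levels together with $\mathcal A_0$.

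*Lemma II.3:* Let $\kappa=a+1$, $a+1/\sigma$ and $a$ for Designs A, B and C, respectively. For every $f\in\mathcal F$, $z\in R_f$ and $x_0\in B_0$,

$$\mathrm{Prob}\{\|x_m-z\|\le Cm\lambda^m\}\ge p_m:=e^{-Cm}\lambda^{\kappa m^2/2}. \tag{7}$$

*Proof:* In each case we take a path to $z$ and intersect the noise event in (6) with an independent event for the inputs.

*Design A.* The event that $|u_j-u_j^*|\le\lambda^j$ for all $j$ has probability at least $e^{-Cm}\lambda^{m^2/2}$. Apply (4). Only the lower bound on the density is used, so this also covers Design B when $s=1$.

*Design B, $s>1$.* Write $u_j^*=\cos\theta_j^*$ and $u_j=\cos(\theta_j^*+\phi_j)$, with $\phi$ uniform on $[-\pi,\pi)^m$. Put $t_j=\lambda^{j/\sigma}$, and suppose that $|\phi_j|\le t_j$ for all $j$. Let $\tilde x_j$ be the trajectory from $z_0$ driven by $(u_j,v_j^*)$, and let $e_j=\tilde x_j-z_j$. Since $\sigma>1$, (4) gives

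$$\|e_j\|\le M\sum_{i\le j}\lambda^{j-i}t_i\le Ct_j.$$

Taylor expansion along the path yields

$$e_j=A_je_{j-1}+b_j\phi_j+r_j,\qquad \|r_j\|\le C(t_{j-1}^\sigma+t_j^2)\le C\lambda^j.$$

Here $A_j$ is the state Jacobian of $F_f$ at $z_{j-1}$, $\|b_j\|\le1$, and neither depends on $\phi$. By (2), $\|A_m\cdots A_{j+1}\|\le M\lambda^{m-j}$. Therefore

$$\|e_m-\Xi\phi\|\le Cm\lambda^m$$

for a linear map $\Xi:\mathbb R^m\to\mathbb R^{2n}$ of norm at most $M/(1-\lambda)$.

The linear term has only $2n$ components, so it can be made small at little cost. Partition the box $\prod_j[0,t_j]$ according to the grid cube of side $\lambda^m$ that contains $\Xi\phi$. There are at most $C\lambda^{-2nm}$ classes. Translate a class of largest volume so that one of its points moves to the origin. This shows that

$$\{\phi:\ |\phi_j|\le t_j\text{ for all }j,\ \|\Xi\phi\|\le\lambda^m\}$$

has volume at least $c\lambda^{2nm}\prod_jt_j$. Its probability is thus at least $e^{-Cm}\lambda^{m^2/(2\sigma)}$, and on it $\|e_m\|\le Cm\lambda^m$. On the noise event, (4) gives $\|x_m-\tilde x_m\|\le Cm\lambda^m$.

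*Design C.* Here $R_f=I_f\times[-1,1]$ and $I_f=f(R_f)+[-1,1]$. Let $u^+$ and $u^-$ be the input coordinates of a maximizer and a minimizer of $f$ on $R_f$. Put $\mathcal A=\mathcal A_0\cup\{u^+,u^-\}$.

The intervals $f(I_f,u)+[-1,1]$ overlap for neighboring $u\in\mathcal A$, and their union contains both ends of $I_f$. Their union is therefore $I_f$. Working backward, every $z=(y,u^0)\in R_f$ has a path whose inputs all lie in $\mathcal A\cup\{u^0\}$.

With probability at least $(\lambda^m/2)^3(|\mathcal A_0|+3)^{-m}\ge e^{-Cm}$, the three levels are within $\lambda^m$ of $u^+,u^-,u^0$ and the inputs are drawn in the order of this path. Apply (4). □

The arcsine law is classical in the design of polynomial regression [8]. Its role above is to replace the input interval by a circle, on which every point can be perturbed in both directions.

## III. The Identification Method and Its Minimax Analysis

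We consider three losses: $d_H(\hat I,I_f)$ for the range, $d_H(\hat R,R_f)$ for the reachable set, and $\|\hat f-f\|_{R_f}$ for the nonlinearity. The *minimax risk* of a family of experiments is the infimum of $\sup_{f\in\mathcal F}\mathbf E(\text{loss})$ over that family and over all estimators based on $\{u(k),y(k)\}_1^N$. Define

$$\rho_N(\kappa)=\sqrt{\log N}\,\exp\left(-\sqrt{\frac{2\log(1/\lambda)\log N}{\kappa}}\right),\qquad \mu=\sqrt{\frac{2\log N}{\kappa\log(1/\lambda)}}.$$

Then $N\lambda^{\kappa\mu^2/2}=1$, and $\rho_N(\kappa)$ is a constant multiple of $\mu\lambda^\mu$.

*The estimator.* For a sufficiently large constant integer $K$, set

$$m=\lfloor\mu\rfloor-K,\qquad \eta=\lambda^m,\qquad T=\lceil\eta^{-2s-1}\rceil.$$

Cover $B_0$ by $S\le C\eta^{-2n}$ disjoint half-open cubes of side $\eta$, called *cells*. A cell is *full* once $T$ pairs $(x(k),y(k))$ with $x(k)$ in that cell have been recorded. Call $g\in\mathcal F$ *consistent* if, for every full cell with first visits $k_1,\ldots,k_T$,

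$$\left|\frac1T\sum_{i=1}^T\big(y(k_i)-g(x(k_i))\big)\right|<\eta^s. \tag{8}$$

Fix a sequence in $\mathcal F$ that is dense for $\|\cdot\|_{B_0}$. Let $\hat f$ be its first consistent member, or its first member if none is consistent. Put $\hat R=R_{\hat f}$ and $\hat I=I_{\hat f}$. This combines kernel averaging [1] with set membership [12].

*The feedback experiment* (**Design D**, with $\kappa=a$). Divide time into episodes of length $m$. At the start of an episode, let $x_0$ be the state. Compute the estimate $g$ and the union $H$ of the full cells from the earlier data. Choose a rational $w^*\in W^m$ that maximizes

$$\mathrm{dist}(\Phi_m^g(x_0,w),H)$$

to within $\eta$, and apply its input components. If $H$ is empty, take $w^*=0$. Steering toward insufficiently visited states, and counting the visits, is an idea from reinforcement learning [7].

*Theorem III.1:* Under Assumption II.1, the following hold for each of the three losses and all sufficiently large $N$. Here "of order" means bounded above and below by constant multiples.

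1) The minimax risk of Design A is of order $\rho_N(a+1)^s$.

2) The minimax risk over white inputs is of order $\rho_N(a+1/\sigma)^s$. Design B attains it.

3) For $n\ge2$, the minimax risk over open-loop inputs lies between $(\log N)^{-C}\rho_N(a+1/\sigma)^s$ and $C\rho_N(a+1/\sigma)^s$. For $n=1$, it is of order $\rho_N(a)^s$, and Design C attains it.

4) The minimax risk over all experiments is of order $\rho_N(a)^s$. Design D attains it.

*Proof:* Steps 1–3 prove the upper bounds, and Steps 4–6 prove the lower bounds.

*Step 1: Reduction to coverage.* For a given cell, let $\iota_k$ indicate that $k$ is one of its first $T$ visits. This is determined by the seed and $v(1),\ldots,v(k-1)$. By Hoeffding's lemma, $\exp(t\sum\iota_kv(k)-t^2\sum\iota_k/2)$ is a supermartingale for every real $t$. Hence

$$\mathrm{Prob}\left\{\Big|\sum_{k\le N}\iota_kv(k)\Big|\ge T\eta^s\right\}\le2e^{-T\eta^{2s}/2}\le2e^{-1/(2\eta)}.$$

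So $f$ is consistent at all times, on an event $G$ of probability at least $1-2Se^{-1/(2\eta)}$. Since (8) is strict, every estimate $g$ computed on $G$ is also consistent.

On $G$, the average of $f-g$ over the first $T$ visits to a full cell is at most $2\eta^s$ in absolute value. By continuity, the cell contains a point where $|f-g|\le2\eta^s$. By the Lipschitz bound, $|f-g|\le C\eta$ on the whole cell.

We claim that on $G$, outside an event of probability at most $Se^{-T/2}$,

$$\text{every point of }R_f\text{ is within }Cm\eta\text{ of a cell that is full at time }N. \tag{9}$$

Given (9), Lemma II.2 and (5) bound all three losses by $C(m\eta)^s\le C\rho_N(\kappa)^s$. The losses are bounded, and the exceptional probabilities are $o(\eta^s)$. The upper bounds therefore follow from the claim.

*Step 2: Coverage by Designs A–C.* There are $E=\lfloor(N-1)/m\rfloor$ complete episodes. We have $TS\le e^{Cm}$ and $N\lambda^{\kappa m^2/2}\ge\lambda^{-Km}$. The constants in $TS\le e^{Cm}$ and in $p_m$ do not depend on $K$. We can therefore fix $K$ so that $Ep_m\ge6TS$.

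Suppose that each episode succeeds with conditional probability at least $p_m$, given the past. Comparison with a binomial variable and the Chernoff bound give

$$\mathrm{Prob}\{\text{at most }2TS\text{ successes}\}\le e^{-Ep_m/8}\le e^{-T/2}. \tag{10}$$

Choose a point $z\in R_f$ in each cell that meets $R_f$. By (7) and (10), outside an event of probability $Se^{-T/2}$, each such $z$ has more than $2TS$ episodes ending within $Cm\eta$ of it. The cells that never become full receive fewer than $TS$ visits in total. This proves (9).

*Step 3: Coverage by Design D.* Call an episode successful if its noise satisfies the event in (6) for the planned $v^*$. Then (10) applies with $\kappa=a$.

Call an episode *exploratory* if one of $x_0,\ldots,x_m$ lies outside the set $H$ computed at its start. Such an episode contains one of the first $T$ visits to some cell. Each time belongs to at most two episodes, so at most $2TS$ episodes are exploratory. Outside an event of probability $e^{-T/2}$, some episode is therefore successful and not exploratory.

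In that episode, on $G$,

$$x_j=F_g(x_{j-1},w_j^*)+d_j,\qquad\|d_j\|\le\lambda^j+C\eta.$$

By (4), $\Phi^g_m(x_0,w^*)$ is within $Cm\eta$ of $x_m\in H$. The choice of $w^*$ then puts $\Phi^g_m(x_0,w)$ within $Cm\eta$ of $H$ for *every* $w\in W^m$. By (2), the same holds for every point of $R_g$.

Since $|f-g|\le C\eta$ on $H$, we get $\|f-g\|_{R_g}\le Cm\eta$. Now (5), with $f$ and $g$ exchanged, gives $d_H(R_f,R_g)\le Cm\eta$. This proves (9).

*Step 4: Two systems that are hard to distinguish.* We use the two-point method [17]. Let $\gamma(u,u')$ be nonnegative on $[-1,1]^2$ and satisfy Assumption II.1, part 1), with some constant $L'$. Suppose that $\gamma(u_j^*,u_{j-1}^*)=0$ along some sequence $(u_j^*)_{j\le0}$ in $[-1,1]$. If $n=1$, we require $\gamma$ to depend only on $u$.

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. With $Y=1/(1-\lambda)$ and $0<\epsilon\le1$, define

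$$f_0(x)=\lambda y_1-c_1\gamma(u_1,u_2),\qquad f_1(x)=f_0(x)-c_1\epsilon^s\psi\left(\frac{y_1-Y+\epsilon}{\epsilon}\right).$$

Choose $c_1>0$, independently of $\epsilon$, so small that both functions satisfy part 1) and have slope in $[0,\lambda]$ with respect to $y_1$. Require also $c_1L'\le\lambda^2/2$ and $c_1Y\le1/2$.

Consider two trajectories of either system with the same $w$, starting at $x$ and $x'$. The term $\gamma$ affects their difference only in the first two steps, so their $j$th outputs differ by at most $2\lambda^j\|x-x'\|$. Thus (2) holds with constant $2\lambda^{1-n}$, and $f_0,f_1\in\mathcal F$.

By monotonicity in $y_1$, the largest output is obtained with the inputs $u_j^*$ and $v\equiv1$. Hence

$$\bar y_{f_0}=Y,\qquad \bar y_{f_1}=Y_1:=Y(1-c_1\epsilon^s)\ge Y-\epsilon/2.$$

The point $(Y_1,\ldots,Y_1,u_0^*,\ldots,u^*_{1-n})$ lies in $R_{f_1}$. It also lies in $R_{f_0}$, as is seen by taking $v\equiv1-c_1\epsilon^s$. At this point $f_0-f_1=c_1\epsilon^s$. So for each loss and any estimate, the losses at $f_0$ and $f_1$ sum to at least $c_1\epsilon^s$.

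Run both systems with the same seed and noise. Let $D(k)=Y-y(k)$ under $f_0$. The two records coincide unless $D(k)<\epsilon$ for some $k\le N$. Consequently, the risk is at least $c_1\epsilon^s/4$ whenever

$$\mathrm{Prob}\{D(k)<\epsilon\text{ for some }k\le N\}\le1/2. \tag{11}$$

We have $D(0)=Y$ and

$$D(k)=\lambda D(k-1)+(1-v(k))+c_1\gamma(u(k-1),u(k-2)),$$

where all terms are nonnegative. Below we choose a new $m\to\infty$ and $\epsilon\le m\lambda^m$. By (3), the times $k\le m+1$ contribute at most $Cm\epsilon=o(1)$ to (11). For $k\ge m+2$, put $V_i=v(k-m+i)$ and $U_i=u(k-m+i-1)$. Then

$$\lambda^{-m}D(k)\ge\sum_{i=1}^m\lambda^{-i}\big[1-V_i+c_1\gamma(U_i,U_{i-1})\big]. \tag{12}$$

*Step 5: Arbitrary experiments and white inputs.* If $Z\ge0$ and $\mathrm{Prob}\{Z\le t\}\le Ct^b$ for all $t>0$, integration gives $\mathbf Ee^{-\theta Z}\le C\theta^{-b}$ for $\theta>0$. This applies to $1-V_i$ with $b=a$. We make three choices of $\gamma$.

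- For an arbitrary experiment, take $\gamma=0$ and $\kappa=a$.
- For Design A, take $\gamma=1-u$. The bound applies to $\gamma(U_i)$ with $b=1$, and we put $\kappa=a+1$.
- For a white input with law $\nu$, use the Hardy–Littlewood maximal inequality. The points $u^*$ such that $\nu((u^*-t,u^*+t))>4t$ for some $t>0$ form a set of Lebesgue measure at most $3/2$. Choose $u^*\in[-1,1]$ outside this set, and take $\gamma=|\sin(u-u^*)|^\sigma$. Since $\gamma\ge c|u-u^*|^\sigma$ on $[-1,1]$, the bound applies with $b=1/\sigma$, uniformly in $\nu$. Put $\kappa=a+1/\sigma$.

Each choice meets the requirements of Step 4, and in each case the terms in (12) are independent. With $\epsilon=m\lambda^m$, Markov's inequality gives

$$\mathrm{Prob}\{D(k)<\epsilon\}\le e^m\,\mathbf Ee^{-\lambda^{-m}D(k)}\le e^{Cm}\lambda^{\kappa m^2/2}.$$

Take $m=\lceil\mu\rceil+K'$, so that $N\lambda^{\kappa m^2/2}\le\lambda^{K'm/2}$. For a large constant integer $K'$, a union bound gives (11), while $\epsilon\ge c\rho_N(\kappa)$. This proves the lower bounds in 1), 2) and 4), and in 3) for $n=1$.

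*Step 6: Open-loop inputs, $n\ge2$.* We hide the maximizing input sequences in a random circle map. Let $J=8m$, and let $\zeta_0,\ldots,\zeta_{J-1}$ be iid uniform on $[0,1]$, independent of the seed and noise. Let $\chi$ be smooth with values in $[0,1]$, supported in $(-1,1)$, and equal to $1$ on $[-1/2,1/2]$. Set

$$\tau(u)=u+\frac5J+\frac1{2J^s}\sum_{l\in\mathbb Z}\zeta_{l\bmod J}\,\chi(Ju-l),\qquad \gamma(u,u')=\big|\sin\big(\pi(u-\tau(u'))\big)\big|^\sigma.$$

The factor $J^{-s}$ makes $L'$ independent of $m$ and $\zeta$. The map $\tau$ is continuous and $\tau(u+1)=\tau(u)+1$, so it is onto modulo $1$. A backward orbit in $[0,1)$ supplies the sequence required in Step 4.

Take $\epsilon=\lambda^m$. By (12), $D(k)<\epsilon$ forces

$$1-V_i\le\lambda^i,\qquad \mathrm{dist}(U_i-\tau(U_{i-1}),\mathbb Z)\le C\lambda^{i/\sigma},\qquad i=1,\ldots,m. \tag{13}$$

Choose a positive integer $i_0=O(\log m)$ such that the second bound is at most $1/J$ for $i\ge i_0$. Condition on the inputs. They are independent of $\zeta$ and of the noise, because the experiment is open-loop.

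Since $5/J\le\tau(u)-u\le6/J$, (13) is impossible unless $U_i-U_{i-1}\in[4/J,7/J]$ modulo $1$ for all $i\ge i_0$. In that case, for $m\ge4$, the points $U_{i_0-1},\ldots,U_{m-1}$ are at least $4/J$ apart on the circle, since their total advance is below $7/8$.

The values $\tau(U_{i-1})$, $i_0\le i\le m$, then involve disjoint sets of the $\zeta_l$ and are independent. Each lies in an interval of length $1/J$. Each has density at most $2J^s$, since one of its factors $\chi$ equals $1$. With $\kappa=a+1/\sigma$, the probability of (13) is therefore at most

$$\prod_{i=1}^mC\lambda^{ai}\prod_{i=i_0}^mCJ^s\lambda^{i/\sigma}\le e^{Cm\log m}\lambda^{\kappa m^2/2}.$$

Take $m=\lceil\mu+K'\log\mu\rceil$ with $K'$ large. Then $N$ times this bound tends to zero. So (11) holds on average over $\zeta$, and hence for some fixed $\zeta$. Finally, $\epsilon\ge(\log N)^{-C}\rho_N(\kappa)$, which proves 3). □

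Inverting the rates gives the cost of a prescribed accuracy.

*Corollary III.1:* In each case of Theorem III.1, with the corresponding $\kappa$, let $N(\delta)$ be the least record length from which the minimax risk stays at most $\delta$. As $\delta\to0$,

$$\log N(\delta)=(1+o(1))\frac{\kappa\log^2(1/\delta)}{2s^2\log(1/\lambda)}.$$

For $a=1$, $s\ge2$ and $n\ge2$, the values $\kappa=1$, $3/2$ and $2$ give the comparison stated in the Introduction.

The lower bounds used special systems. The lack of data near the end of the range is much more common. The next result covers, in particular, every linear system in $\mathcal F$ with a nonzero autoregressive part. Its scalar stationary counterpart follows from [9], [16].

*Theorem III.2:* Under Assumption II.1, suppose that for some $1\le r\le n$ and $\beta>0$, the function $f$ does not depend on $y_{r+1},\ldots,y_n$, and

$$|f(x)-f(x')|\ge\beta|y_r-y_r'|$$

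whenever $x$ and $x'$ differ only in that coordinate. Then there is a constant $C_\beta$ such that, under any experiment, with probability tending to one,

$$\min_{1\le k\le N}|y(k)-\bar y_f|\ge\epsilon:=\exp(-C_\beta\sqrt{\log N}).$$

*Proof:* Constants here may depend on $\beta$. Let $k_0$ be a large multiple of $\log(1/\epsilon)$. The noise density is bounded, so the times $k<k_0$ contribute probability $O(k_0\epsilon)=o(1)$. By (2), every admissible trajectory from the origin has $y(k)\le\bar y_f+\epsilon$ for $k\ge k_0$.

Suppose that $y(k)>\bar y_f-\epsilon$ for such a $k$. Put $B=(1+L)/\beta>1$, and take an integer $j\ge0$ with $B^j\le\epsilon^{-1/2}$. We may assume $k_0\ge j+r$.

Keep the realized inputs. Set $y'(k)=y(k)+2\epsilon$, and $y'(l)=y(l)$ for $k-r<l<k$. For $l=k,\ldots,k-j+1$ in turn, solve (1) at time $l$ for $y'(l-r)$, with unchanged noise. This is possible because $f$ is a bijection of $\mathbb R$ in $y_r$, with a $1/\beta$-Lipschitz inverse. By induction, $|y'-y|\le2\epsilon B^j$. Put $y'(l)=y(l)$ for $l\le k-j-r$.

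Then $y'$ solves (1) after the noise is changed at the $r$ times $k-j-r+1,\ldots,k-j$, each by at most $2(1+L)\sqrt\epsilon$. Since $y'(k)>\bar y_f+\epsilon$, one of the changed values is outside $[-1,1]$. So one of the $r$ original values is within $C\sqrt\epsilon$ of $\pm1$.

The choices $j=0,r,2r,\ldots$ give at least $c\log(1/\epsilon)$ disjoint blocks with this property. By (3) and independence,

$$\mathrm{Prob}\{y(k)>\bar y_f-\epsilon\}\le\exp(-c\log^2(1/\epsilon)).$$

Sum over $k\le N$ and take $C_\beta$ large. □

## IV. Examples

Both examples are direct calculations.

*Example 1:* Let $y(k)=0.9y(k-1)+u(k-1)+v(k)$, with input and noise independent, iid and uniform on $[-1,1]$. The range is $[-20,20]$.

For $k>30$, the gap $20-y(k)$ is at least a weighted sum of $60$ independent uniform variables on $[0,2]$. Each weight $1,0.9,\ldots,0.9^{29}$ occurs twice. Bounding by the volume of a simplex gives

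$$\mathrm{Prob}\{y(k)\ge16\}\le\frac{2^{60}\,0.9^{-870}}{60!}<10^{-24}.$$

A steady state record of length $10^{22}$ thus enters the top tenth of the range with probability below one percent. A saturation located there would go unnoticed.

*Example 2:* The second example of [1] has

$$f(y,u)=0.2y-0.5y^2u+u^3,$$

with a uniform input on $[-1,1]$ and uniform noise on $[-0.05,0.05]$. The interval $[-1.07,1.07]$ is invariant, and $f(y,1)=1.02-0.5(y-0.2)^2$.

For every $y$ in this interval, $f(y,-1)<0.2<f(y,1)$. One step therefore lands within $\sqrt\epsilon$ of $0.2$ with probability at least $c\sqrt\epsilon$. The next step lands within $C\epsilon$ of $1.07$ with probability at least $c\epsilon^2$. Hence the sample maximum has error $O(N^{-2/5})$ in probability.

The range is indeed easy to estimate here. The maximum occurs where $\partial f/\partial y=0$, so the remote past has no first order effect on it. The hypothesis of Theorem III.2 excludes this situation.

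## V. Discussion

Several questions remain open.

- For open-loop inputs with $n\ge2$, our bounds differ by a power of $\log N$. We do not know whether dependent inputs gain such a factor over the arcsine input. Corollary III.1 is unaffected.
- The estimator and Design D search over $\mathcal F$, and they use the class parameters and the noise bounds. We make no claim of computational efficiency. A practical method that adapts to $s$, $\lambda$ and $a$ would be useful.
- Apart from the case $n=1$ of open-loop inputs, the order does not enter $\kappa$. It does enter the constants, and the usual curse of dimensionality may dominate for moderate $N$.
- Theorem III.1 is a worst-case statement, and Example 2 shows that individual systems can be easier. The best rate in a neighborhood of a given system is not determined here.

## VI. Concluding Remarks

For Hölder smooth, incrementally stable IIR systems with the bounded noise of Assumption II.1, estimating the output range has the same minimax order as identifying the nonlinearity on the whole reachable set, under white inputs and under optimal feedback. That order is slower than every power of $N$. The arcsine law is a rate optimal white input. For first order systems an open-loop input matches the best feedback experiment, whereas for every higher order feedback saves a power of the record length.
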